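# Which Selection Biases Can Finitely Many Moments Correct? A Dichotomy for Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In best arm identification with biased contexts, a learner samples from a source population and is judged on a target population. It knows a parametric model for the importance function and finitely many target moments. We ask for which models *some* finite list of moments suffices, whatever the source. For logistic selection on two or more covariates with unknown sampling fraction, none does, even if the moment functions are arbitrary Borel functions and the parameters lie in an arbitrarily small box. More generally, we classify the weights $F(\alpha_0+\sum_i\alpha_ix_i)$ with $F'/F$ meromorphic. A finite list suffices exactly when $\log F$ is a rational function, a multiple of the logarithm of one, or a multiple of the argument of a polynomial. In these cases we give an algorithm that matches the sampling time of standard elimination without bias, up to a constant independent of the source. The bias therefore either costs a constant factor or rules out every PAC policy. The main tool is a rigidity theorem for homothetic copies of a transcendental curve.

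## Introduction

In a bandit with post-action contexts, the learner pulls an arm $a$ from a finite set $\mathcal A$, then sees a random context $X$ and a noisy version of a reward $R(a,X)$. Best arm identification (BAI) asks for the solution of

$$\max_{a\in\mathcal A}\ \mathbb E_{X\sim P_T}[R(a,X)] \tag{1}$$

with error probability at most $\delta$. Cheshire and Clémençon (2026) introduced the variant in which contexts come from a source $P_S$ other than the target $P_T$. The learner knows that $g^*=dP_T/dP_S$ lies in a parametric class, and it knows $L$ moments $M_l=\mathbb E_{P_T}[m_l(X)]$.

In that work the functions $m_l$ are given, and what they reveal is absorbed into an instance-dependent complexity. But someone has to choose them. A statistical office publishes one table, which must then serve studies whose source populations are not known in advance. This raises our question:

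*For which bias models is there a finite list of moments that makes BAI possible for every source?*

Counting equations suggests that a model with $d$ parameters needs about $d$ moments. We show that this fails for the most familiar selection model. Suppose members of the target population enter the study with a logistic probability. If the overall sampling fraction is known, the covariate means suffice. If that one number is unknown, no finite list of moments can replace it.

The obstruction is geometric: the curves along which two candidate importance functions cross must be algebraic. This leads to a short list of correctable links, and for each of them the bias turns out to cost only a constant factor.

### Related Works

Weights $F(\lambda^\top m(x))$ with $F$ monotone and no unknown scale factor are determined by the moments of $m$. This underlies survey calibration (Deville and Särndal 1992). For general parametric weights, identification is taken as a hypothesis (Bertail et al. 2021). For example, Sheng, Sun, and Huang (2026) require at least as many equations as parameters and assume that the solution is unique. Domínguez and Lobato (2004) showed by example that particular moment equations can fail to identify a nonlinear regression for some covariate laws. We know of no earlier result that excludes all finite lists for logistic selection, or that classifies the correctable links.

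Roughly, a list works for all sources when its span reproduces the signs of all differences of candidate weights. This connects our question to sign rank (Alon, Moran, and Yehudayoff 2016), where the usual lower bounds come from VC dimension, counting or spectra. Our method is different. It concerns Borel functions on a continuum and makes no claim about finite matrices.

Its closest precedent is the work of Timorin (2012) on smooth maps that send lines into hyperplanes. From it we take the idea that jets depend polynomially on a parameter along pencils. Our passage from Borel to smooth functions follows the general strategy of Járai (2005) for functional equations, and our residue argument is that of Rosenlicht (1974).

Below we set up the model, describe the algorithm, state the results and give examples. The main proofs are in the Appendix.

## Background and Preliminaries

**Bandit model.** There are $K=|\mathcal A|\ge2$ arms. Pulling $a$ reveals a fresh context $X\sim P_S$ in $\mathcal X\subset\mathbb R^p$ and the value $Y=R(a,X)+\omega$. Here $R$ takes values in $[0,1]$, and the noise is i.i.d., centered, 1-sub-Gaussian and independent of the contexts. Put $\mu_a=\mathbb E_{P_T}R(a,X)$. The best arm $a^*$ is assumed unique, and

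$$\Delta_a=\mu_{a^*}-\mu_a,\qquad \Delta_{\min}=\min_{a\ne a^*}\Delta_a,\qquad H=\sum_{a\ne a^*}\Delta_a^{-2}.$$

**Bias models and lists.** A *model* is a class $\mathcal G$ of Borel functions $\mathcal X\to[0,B]$ that is compact in the supremum norm. It *contains the weight* $w$ if $w/\mathbb E_Pw\in\mathcal G$ for every distribution $P$ on $\mathcal X$. A *list* is a family of Borel functions $m_1,\dots,m_L:\mathcal X\to\mathbb R$, with $1\le L<\infty$.

**Class of problems and policies.** An instance consists of rewards $R$, an arbitrary source $P_S$, and a function $g^*\in\mathcal G$ such that $P_T=g^*P_S$ is a probability distribution under which the list is integrable. A policy knows the model, the list and the values $M_l$. It is PAC($\delta$) if, on every instance, it stops and returns $a^*$ with probability at least $1-\delta$. Its number of pulls is $\tau$.

Our classification concerns the following models.

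**Assumption 1 (index model).** *Let $\mathcal X=[0,1]^p$ and $u_\alpha(x)=\alpha_0+\sum_i\alpha_ix_i$, where $\alpha$ ranges over a compact set $\Omega\subset\mathbb R^{p+1}$ with nonempty interior. All values $u_\alpha(x)$ lie in a compact interval $I_0$. The link $F$ is positive, nonconstant and real-analytic on an open interval $I\supset I_0$, and*

$$\mathcal G=\Big\{cF(u_\alpha):\ \alpha\in\Omega,\ \ 1/\max_{I_0}F\le c\le1/\min_{I_0}F\Big\}.$$

**Remark 1.** If a member of the target population is selected with probability $\pi(u_\alpha(x))$, then $F=1/\pi$ and $c$ is the sampling fraction. The model has $p+2$ parameters and is Lipschitz in them.

**Toy example.** For logistic selection, $F(u)=1+e^{-u}$. Take $p=2$ and use the indices $u,v$ of two candidates as coordinates. If $c$ is the ratio of their sampling fractions, the candidates agree on the curve

$$1+e^{-u}=c\,(1+e^{-v}).$$

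For $c=1$ this is a straight line, and the sign of their difference is that of a linear function. For $c\ne1$ the curve is transcendental. Small changes of the parameters translate and dilate it, and one list has to cope with all these copies.

## Problem Complexity and Algorithm

### Confounded sources and adapted lists

Call $P_S$ *confounded* if, for some $g,g'\in\mathcal G$, the measures $gP_S$ and $g'P_S$ are different probability distributions with the same moments $M_1,\dots,M_L$.

**Lemma 1.** *If a confounded source exists, no policy is PAC($\delta$) for $\delta<1/2$.*

*Proof.* The two targets give different probabilities to $A=\{g>g'\}$. Let $R(1,\cdot)=\mathbf 1_A$, let $R(2,\cdot)$ be the average of these two probabilities, and give all other arms reward zero. The two instances have different best arms, the same moments and the same law of observations. ∎

In the other direction, let $\mathcal V=\operatorname{span}(1,m_1,\dots,m_L)$. For $\Lambda\ge1$ and $\eta\in[0,1]$, a list of bounded functions is *$(\Lambda,\eta)$-adapted* if for all $g,g'\in\mathcal G$ there are $h\in\mathcal V$ and $\rho:\mathcal X\to[1,\Lambda]$ with

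$$|h-\rho\,(g-g')|\le\eta\quad\text{on }\mathcal X. \tag{2}$$

This condition does not involve the source.

### The Calibrated Elimination algorithm

Put $b=\Lambda B+1$, $\lambda=1/(8\Lambda^2)$ and $\mathcal V_b=\{h\in\mathcal V:\|h\|_\infty\le b\}$. Given a batch of $n$ pulls of one arm, with empirical measure $P_n$, define

$$\Psi_n(g)=\sup_{h\in\mathcal V_b}\big\{P_n(gh)-\mathbb E_{P_T}h-\lambda P_nh^2\big\}.$$

This quantity is determined by the batch and the known moments. Let $\hat g$ minimize it over a fixed finite $1/(bn)$-net of $\mathcal G$. The *calibrated mean* of the batch is $\hat\mu=P_n(\hat gY)$.

The criterion is a penalized minimax criterion of the kind studied by Dikkala et al. (2020). We combine it with successive elimination (Even-Dar, Mannor, and Mansour 2006), restarted with doubling budgets. The constant $C_0=C_0(B,\Lambda)$ comes from Lemma 2 in the Appendix.

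**Algorithm 1: Calibrated Elimination**

For each epoch $j=1,2,\dots$, set $A=\mathcal A$ and $k_j=\lceil6\log(8Kj^3/\delta)\rceil$. Then, for $t=1,\dots,j$:

1. Set $n_t=\lceil C_0^2L\,4^{t+1}\rceil$. If the next step would take this epoch beyond $2^j$ pulls, end the epoch.
2. For each $a\in A$, draw $k_j$ fresh batches of size $n_t$. Let $\tilde\mu_a$ be the median of their calibrated means.
3. Remove every $a$ with $\tilde\mu_a<\max_{a'\in A}\tilde\mu_{a'}-2^{1-t}$. If one arm remains, return it.

We make no claim of computational efficiency.

## Main Theoretical Results

The first result is an upper bound that holds uniformly over sources.

**Theorem 1.** *Suppose the list is $(\Lambda,\eta)$-adapted and $0<\delta<1/2$. On every instance with $\Delta_{\min}\ge16C_0\eta$, Algorithm 1 returns $a^*$ with probability at least $1-\delta$, and*

$$\mathbb E[\tau]\le C\,L\,H\log\frac{K\log(3LH)}{\delta}, \tag{3}$$

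*where $C$ depends only on $B$ and $\Lambda$. In particular, the algorithm is PAC($\delta$) when $\eta=0$.*

**Comparison with earlier bounds.** With Gaussian noise, order $H\log(1/\delta)$ pulls are needed even when rewards do not depend on the context (Kaufmann, Cappé, and Garivier 2016). For a fixed model and list, (3) matches this apart from the usual $\log K$ and iterated logarithm. The bound of Cheshire and Clémençon (2026) depends on how well the moments separate the parameters under the particular source. Bound (3) depends on the instance only through its gaps, however degenerate the source is.

**Lower bound.** A plane arc is *transcendental* if no nonzero polynomial vanishes on it. A level arc of a function is *regular* if the gradient vanishes nowhere on it. The next theorem is not restricted to index models.

**Theorem 2.** *Let $w,w'$ be positive and real-analytic on a connected open set $\mathcal D\subset\mathbb R^2$, and let $\mathcal X\subset\mathcal D$ be compact with nonempty interior. Suppose that:*

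- *$\mathcal G$ contains the weights $w((\cdot-z)/s)$ and $w'((\cdot-z)/s)$ for all $(z,s)\in\mathbb R^2\times\mathbb R$ near $(0,1)$;*
- *some regular level arc of $w/w'$ in $\mathcal D$ is transcendental.*

*Then every list has a confounded source with at most $2L+2$ atoms. If the list is continuous on some nonempty open set, it also has a confounded source with a smooth density.*

**The dichotomy.** For index models, the two theorems meet.

**Theorem 3.** *Under Assumption 1, let $p\ge2$ and suppose $F'/F$ extends to a meromorphic function on $\mathbb C$. The following are equivalent.*

*(i) Some list admits a PAC($\delta$) policy for some $\delta<1/2$.*

*(ii) On $I$, the function $\log F$ has one of the forms*

$$r,\qquad \kappa\log r,\qquad \kappa\arg q,$$

*where $\kappa$ is real, $r$ is a real rational function, and $\arg q$ is a continuous argument of a complex polynomial with no zero in $I$.*

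*(iii) Some list of piecewise polynomials is $(\Lambda,0)$-adapted for some $\Lambda$, so that (3) holds on every instance.*

*If these fail, every list has confounded sources as in Theorem 2. Without the meromorphy assumption, (ii) ⇒ (iii) ⇒ (i) still holds, and (i) forces $F'/F$ to be algebraic.*

**Corollary 1.** *For logit, probit and complementary log-log selection with $p\ge2$, no list admits a PAC($\delta$) policy with $\delta<1/2$. If the sampling fraction is known, the $p$ covariate means give a PAC($\delta$) policy satisfying (3).*

The PAC guarantee of Cheshire and Clémençon (2026) must therefore be read as applying to instances whose moments determine the best arm. For these three links, no choice of moments makes that automatic. A promise on the gap does restore solvability.

**Corollary 2.** *Under Assumption 1, for each $\Delta\in(0,1)$ there is a list of $O(\log^p(2/\Delta))$ monomials for which the conclusions of Theorem 1 hold whenever $\Delta_{\min}\ge\Delta$. The constants depend only on the model.*

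## Illustrative Examples

The proof of Theorem 3 gives explicit lists. In the table, $p\ge2$ and the normalization is unknown.

| Bias mechanism | $F(u)$ | A sufficient list |
|---|---|---|
| Exponential tilt | $e^u$ | means |
| Power tilt, $u>0$ | $u^\kappa$ | means |
| Gaussian selection window | $e^{u^2}$ | moments of degree $\le2$ |
| Hill curve of integer order $k$, $u>0$ | $1+u^{-k}$ | moments of degree $\le2k$ |
| Bounded monotone tilt | $e^{\arctan u}$ | cellwise moments of degree $\le2$ |
| Logit | $1+e^{-u}$ | none exists |
| Probit | $1/\Phi(u)$ | none exists |

Two covariates are needed for the obstruction. For the logit with $p=1$, a nonzero difference $g-g'$ is a sum of at most three exponentials, so it has at most two real zeros counted with multiplicity. Some polynomial of degree at most two has the same sign, and the first two moments leave no confounded source.

## Conclusion and Perspectives

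Whether finitely many moments can correct a selection bias for every source depends on the algebraic nature of the model, and cannot be read off its number of parameters. For index models with $F'/F$ meromorphic, either a fixed list gives the unbiased sampling time up to a constant, or every list fails on some source.

Three limits should be stated. First, confounded sources are special, and we do not claim that typical sources are confounded. Second, their gaps depend on the list, and we do not know how far the length in Corollary 2 can be reduced. Third, links with $F'/F$ algebraic but not rational remain unclassified.

## Appendix

### Proof of Theorem 1

**Lemma 2.** *If the list is $(\Lambda,\eta)$-adapted, there is $C_0=C_0(B,\Lambda)\ge1$ such that the calibrated mean of $n$ pulls of arm $a$ satisfies $|\hat\mu-\mu_a|\le C_0(\sqrt{L/n}+\eta)$ with probability at least $4/5$.*

*Proof.* Write $P=P_S$ and $\xi=\hat g-g^*$. Since $\Psi_n$ is $b$-Lipschitz, $\Psi_n(\hat g)\le\Psi_n(g^*)+1/n$. Take $h$ as in (2) for the pair $\hat g,g^*$, and note that $h\in\mathcal V_b$. Testing $\hat g$ with $h$ and $g^*$ with $-h$ gives

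$$P_n(\xi h)\le2\Psi_n(g^*)+1/n+2\lambda P_nh^2.$$

By (2), $\xi h\ge\frac34\xi^2-\eta^2$ and $2\lambda h^2\le\frac12\xi^2+\frac12\eta^2$ pointwise. Hence

$$P_n\xi^2\le8\Psi_n(g^*)+4/n+6\eta^2. \tag{4}$$

As $\mathbb E_{P_T}h=P(g^*h)$,

$$\Psi_n(g^*)\le\sup_{h\in\mathcal V}\Big\{(P_n-P)(g^*h)-\tfrac\lambda2Ph^2\Big\}+\lambda\sup_{h\in\mathcal V_b}\Big\{\tfrac12Ph^2-P_nh^2\Big\}.$$

Let $(e_i)$ be an orthonormal basis of the image of $\mathcal V$ in $L^2(P)$. The first supremum almost surely equals $(2\lambda)^{-1}\sum_i[(P_n-P)(g^*e_i)]^2$. By Markov's inequality it is at most $10B^2(L+1)/(\lambda n)$, except with probability $1/20$.

For the second supremum we localize as in (Bartlett, Bousquet, and Mendelson 2005). Put

$$\varepsilon=160b\sqrt{(L+1)/n},\qquad Z=\sup\{(P-P_n)h^2:\ h\in\mathcal V_b,\ Ph^2\le\varepsilon^2\}.$$

Symmetrization and contraction give $\mathbb EZ\le4b\varepsilon\sqrt{(L+1)/n}=\varepsilon^2/40$. So $Z\le\varepsilon^2/2$, except with probability $1/20$. On that event, rescaling any $h\in\mathcal V_b$ with $Ph^2>\varepsilon^2$ shows that $P_nh^2\ge\frac12Ph^2$. The second supremum is then at most $\varepsilon^2/2$.

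Finally, $\mathbb EY^2\le2$. Thus $P_nY^2\le40$ and $|P_n(g^*Y)-\mu_a|\le B\sqrt{40/n}$, each except with probability $1/20$. Combine these bounds with (4) and

$$|\hat\mu-\mu_a|\le|P_n(g^*Y)-\mu_a|+(P_n\xi^2\,P_nY^2)^{1/2}.\qquad∎$$

Call an epoch *good* if, in each of its rounds $t$, every median is within $2^{-t-1}+C_0\eta$ of the corresponding $\mu_a$. By Lemma 2 and Hoeffding's inequality, a given median fails with probability at most $e^{-0.18k_j}$. So, given the past, epoch $j$ is good with probability at least $1-\delta/(8j^2)$.

For $a\ne a^*$, let $t_a$ be the first $t$ with $4\cdot2^{-t}<\Delta_a$. Then $2^{-t_a}\ge\Delta_a/8$. For $t\le\max_at_a$ we have $C_0\eta\le2^{-t-1}$, so the medians of a good epoch are accurate to $2^{-t}$. Such an epoch never removes $a^*$, and no arm $a\ne a^*$ survives round $t_a$. The total error probability is therefore at most $\sum_j\delta/(8j^2)\le\delta$.

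Completing these rounds takes at most $C_1k_jLH$ pulls, for a constant $C_1=C_1(B,\Lambda)\ge64$. If $2^j\ge C_1k_jLH$, then also $j\ge\max_at_a$, so a good epoch $j$ returns an arm. Let $j^*$ be the least index from which this inequality always holds. Then $2^{j^*}$ is at most a constant times $LH\log(K\log(3LH)/\delta)$. Epoch $j^*+i$ is reached with probability at most $8^{-i}$, so

$$\mathbb E\tau\le2^{j^*}+\sum_{i\ge0}2^{j^*+i}8^{-i}\le3\cdot2^{j^*}.\qquad∎$$

### Tools for the lower bound

We use four standard facts.

- **(F1)** A Borel map from an open subset of a Euclidean space to a Euclidean space has a continuous restriction to some dense $G_\delta$ set (Kechris 1995, Theorem 8.38).
- **(F2)** If a subset of a product of Euclidean open sets is comeagre, then comeagre many of its sections are comeagre (Kuratowski–Ulam; Kechris 1995, Theorem 8.41). Also, continuous open maps pull comeagre sets back to comeagre sets.
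- **(F3)** A smooth compactly supported density on a plane arc with nonvanishing curvature has Fourier transform $O((1+|\xi|)^{-1/2})$ (Stein 1993, Chapter VIII). Convolution with it therefore maps the Sobolev space $W^{\sigma,2}_{\rm loc}$ into $W^{\sigma+1/2,2}_{\rm loc}$.
- **(F4)** For $\sigma>0$, the continuous functions in $W^{\sigma,2}_{\rm loc}$ form an algebra that contains the reciprocals of its nowhere vanishing members (Bahouri, Chemin, and Danchin 2011, Section 2.8).

We write $\Pi_S$ for the orthogonal projector on a subspace $S$. Regularity of a field of subspaces means regularity of its projector. If the columns of $e$ form a basis of $S$, then $\Pi_S=e(e^\top e)^{-1}e^\top$.

**Lemma 3.** *Let $f$ be real-analytic on a connected open subset of the plane. Either all its regular level arcs lie on algebraic curves of bounded degree, or every nonempty open subset contains a transcendental regular level arc.*

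*Proof.* We use extactic determinants (see Pereira 2001). Let $Z=(\partial_2f)\partial_1-(\partial_1f)\partial_2$. For $D\ge1$, put $\mathcal E_D=\det(Z^{j-1}q_i)_{i,j}$, where the $q_i$ are the monomials of degree at most $D$. Along a regular level arc, $\mathcal E_D$ is the Wronskian of the $q_i$. By analyticity, it vanishes identically there exactly when the arc lies on a curve of degree at most $D$.

If some $\mathcal E_D$ is identically zero, the first alternative holds. Otherwise, by Baire's theorem, each nonempty open set contains a point where no $\mathcal E_D$ vanishes. The level arc through that point is regular and transcendental. ∎

**Lemma 4.** *Let $\mathcal B$ be a nonempty metric space and $Y$ a nonempty Euclidean open set. Let $A$ be a continuous matrix-valued map on a subset of $\mathcal B\times Y$ all of whose sections $Y_\beta$, $\beta\in\mathcal B$, are comeagre in $Y$. Let $\Sigma(\beta)$ be the span of the columns of the matrices $A(\beta,y)$, $y\in Y_\beta$. Then $\Sigma$ is continuous on a nonempty open subset of $\mathcal B$.*

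*Proof.* Let $\beta_k\to\beta$. The set $Y_\beta\cap\bigcap_kY_{\beta_k}$ is dense in $Y$. By continuity, $\Sigma(\beta)$ has a basis of columns of matrices $A(\beta,y)$ with $y$ in this set. The corresponding columns of $A(\beta_k,y)$ converge to that basis. Hence the set where $\dim\Sigma$ is maximal is open, and $\Sigma$ is continuous on it. ∎

The next lemma is classical (compare Palais 1978).

**Lemma 5.** *Let $\psi$ be continuous on an open box. Suppose that on each axis-parallel segment $q_2\psi=q_1$, for polynomials $q_1,q_2$ of degree at most $D$ with $q_2\ne0$. Then $q_2\psi=q_1$ on the whole box, for some multivariate polynomials with $q_2\ne0$.*

*Proof.* Write the variables as $(y,s)$ with $s$ scalar. By induction on the dimension, each $\psi(\cdot,s)$ defines an element of the field $\mathbb R(y)$. Consider the vectors $(s^i,s^i\psi(\cdot,s))_{0\le i\le D}$ in $\mathbb R(y)^{2D+2}$. Any $2D+2$ of them have determinant zero, because for each fixed $y$ the hypothesis supplies a null vector. So they lie in a hyperplane over $\mathbb R(y)$. Clearing denominators and using continuity gives $q_2\psi=q_1$ with $(q_1,q_2)\ne0$, which forces $q_2\ne0$. ∎

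### Rigidity of transcendental arcs

**Proposition 1.** *Let $U\subset\mathbb R^2$ be open, $G\subset U$ comeagre, and $V$ a Euclidean space of dimension $N\ge1$. Let $\mathbf m:G\to V$ be continuous, and suppose $\mathbf m(G\cap U')$ spans $V$ for every nonempty open $U'\subset U$. Let $\gamma:J\to U$ be a transcendental analytic arc. For $\theta=(z,s)$, put $\gamma_\theta=z+s\gamma$. Then there are $\theta$ arbitrarily close to $(0,1)$ for which*

$$S_0(\theta):=\operatorname{span}\mathbf m\big(G\cap\gamma_\theta(J)\big)=V.$$

*Proof.* Suppose $S_0\ne V$ throughout an open neighborhood $\Theta$ of $(0,1)$. Shrink the open interval $J$ and the set $\Theta$ so that $s>0$, $\gamma_\theta(J)\subset U$, the arc $\gamma$ is regular with nonvanishing curvature, and its tangents at distinct points are not parallel. By analyticity, every subarc is still transcendental.

A *flag* is a pair $(\theta,t)\in\Theta\times J$, and its *point* is $x=\gamma_\theta(t)$. We also use $(x,s,t)$ as coordinates on flags, with $\theta=(x-s\gamma(t),s)$.

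Let $O$ be a nonempty open set of flags, $U_O$ the open set of its points, and $T$ a continuous field of subspaces of $V$ on $U_O$. Call $(O,T)$ *admissible* if:

- **(A1)** $\mathbf m(x)\in T(x)$ for all $x\in G\cap U_O$;
- **(A2)** for each $\theta$, the spaces $T(\gamma_\theta(t))$ with $(\theta,t)\in O$ do not span $V$.

Shrinking $O$ preserves admissibility. We construct an admissible pair, make it smooth, and deduce that $\gamma$ is algebraic.

*Step 1: an admissible pair exists.* Let $\Theta^\circ$ be the set of $\theta$ such that $\gamma_\theta(t)\in G$ for comeagre many $t$. It is comeagre by (F2). By Lemma 4 with $\mathcal B=\Theta^\circ$, the restriction of $S_0$ to $\Theta^\circ\cap\Theta_1$ is continuous for some nonempty open $\Theta_1\subset\Theta$.

Inside $\Theta_1\times J$, choose an open product $U_1\times Y$ in the coordinates $(x,(s,t))$. Fix *any* $x\in U_1$. The map

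$$(s,t,t')\mapsto x+s\big(\gamma(t')-\gamma(t)\big)$$

from $Y\times J$ to $U$ is a submersion wherever $t\ne t'$. By (F2), the set

$$Y_x=\{(s,t)\in Y:\ (x-s\gamma(t),s)\in\Theta^\circ\}$$

is therefore comeagre in $Y$. Apply Lemma 4 with $\mathcal B=U_1$ to the projectors on the spaces $S_0(x-s\gamma(t),s)^\perp$. It shows that

$$T(x)=\bigcap_{(s,t)\in Y_x}S_0(x-s\gamma(t),s)$$

is continuous on a nonempty open set $U_2\subset U_1$. Put $O=U_2\times Y$.

Property (A1) holds because every curve in this intersection passes through $x$. Property (A2) holds for $\theta\in\Theta^\circ$, since the spaces concerned lie in $S_0(\theta)$. The set of $\theta$ for which (A2) fails is open, and $\Theta^\circ$ is dense, so that set is empty.

*Step 2: gaining half a derivative.* Let $(O,T)$ be admissible with $\Pi_T\in W^{\sigma,2}_{\rm loc}$, $\sigma\ge0$. We construct an admissible pair with regularity $\sigma+\frac12$.

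Shrink $O$ to a product $\Theta'\times J'$ and put $S(\theta)=\sum_{t\in J'}T(\gamma_\theta(t))$. By (A2), $S(\theta)\ne V$. Choose $\theta_0$ maximizing $\dim S$, and a basis of $S(\theta_0)$ made of vectors $v_i\in T(\gamma_{\theta_0}(t_i))$. For smooth probability densities $\chi_i$ concentrated near $t_i$, define

$$e_i(z,s)=\int\Pi_T\big(z+s\gamma(t)\big)v_i\,\chi_i(t)\,dt\ \in\ S(z,s).$$

These vectors are continuous in $(z,s)$, and $e_i(\theta_0)$ is as close to $v_i$ as we wish. By maximality they form a basis of $S$ on a neighborhood $\Theta''$ of $\theta_0$. By (F3) and (F4), $\Pi_S(\cdot,s)\in W^{\sigma+1/2,2}_{\rm loc}$ there, for every fixed $s$.

Now choose an open product $U'\times Y'$ inside $\Theta''\times J'$, and put

$$T'(x)=\bigcap_{(s,t)\in Y'}S(x-s\gamma(t),s).$$

Near a point where $\dim T'(x)^\perp$ is maximal, $T'(x)^\perp$ has a basis of the form $\Pi_{S^\perp}(x-s_j\gamma(t_j),s_j)v_j'$, with $s_j,t_j,v_j'$ fixed. After shrinking $U'$, the field $T'$ is thus continuous and, by (F4), lies in $W^{\sigma+1/2,2}_{\rm loc}$. On the flags of $U'\times Y'$ we have $T(x)\subset T'(x)\subset S(\theta)$. So $(U'\times Y',T')$ is admissible.

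Starting from $\sigma=0$, finitely many repetitions and the Sobolev embedding give an admissible pair with $\Pi_T$ of class $C^N$.

*Step 3: rationality along lines.* For this pair and $0\le k\le N$, let $\mathcal J_k(\theta,t)$ be the span of the columns of the matrices

$$\partial_t^j\big[\Pi_T(\gamma_\theta(t))\big],\qquad 0\le j\le k. \tag{5}$$

Shrink $O$ to a product $\Theta'\times J'$ of convex sets on which all the dimensions $\dim\mathcal J_k$ are constant. By (A2) they are less than $N$, so $\mathcal J_k=\mathcal J_{k+1}$ for some $k<N$. A local basis of $\mathcal J_k$ chosen among the columns of (5) then satisfies a linear differential equation in $t$. Hence $\mathcal J_k$ does not depend on $t$. Call it $S(\theta)$. It is continuous, differs from $V$, and contains $T(\gamma_\theta(t))$ for every $t\in J'$.

Fix $x$ and $t$, and move $\theta$ along the line $s\mapsto(x-s\gamma(t),s)$. When the chain rule is applied to (5), every derivative of $\Pi_T$ is evaluated at the fixed point $x$. So the matrices (5) are polynomials in $s$ of degree at most $N$. It follows that $\Pi_S$ is rational, of bounded degree, on every segment of $\Theta'$ with direction $(-\gamma(t),1)$, $t\in J'$.

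Three non-collinear points of $\gamma(J')$ give three independent directions of this kind. Shrink $\Theta'$ to an open parallelepiped with these edge directions, and $O$ accordingly.

*Step 4: the contradiction.* Fix $\theta_1\in\Theta'$. Since $\mathbf m(G\cap U_O)$ spans $V$, some $x\in G\cap U_O$ has $\mathbf m(x)\notin S(\theta_1)$. Put

$$\psi(\theta)=\big\langle\mathbf m(x),\,\Pi_{S(\theta)^\perp}\mathbf m(x)\big\rangle.$$

By Step 3 and Lemma 5, $q_2\psi=q_1$ for polynomials with $q_2\ne0$. Also $q_1\ne0$, because $\psi>0$ near $\theta_1$. Whenever $(x,s,t)\in O$, property (A1) gives $\mathbf m(x)\in S(x-s\gamma(t),s)$. Thus

$$q_1\big(x-s\gamma(t),s\big)=0$$

on a nonempty open set of pairs $(s,t)$. Choose such an $s$ with $q_1(\cdot,s)\ne0$. Then a nonzero polynomial vanishes on a subarc of $\gamma$, a contradiction. ∎

### Proof of Theorem 2

Let $\mathbf m=(1,m_1,\dots,m_L)$. By (F1), it has a continuous restriction to a dense $G_\delta$ subset $G$ of the interior of $\mathcal X$. Choose a nonempty open subset $U$ of that interior minimizing the dimension $N\le L+1$ of $V=\operatorname{span}\mathbf m(G\cap U)$. Every nonempty open subset of $U$ then gives the same span.

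By Lemma 3, $U$ contains a transcendental regular level arc $\gamma$ of $w/w'$, on which $w=cw'$ say. Take $\theta=(z,s)$ from Proposition 1, so close to $(0,1)$ that $\mathcal G$ contains the weights $w_\theta=w((\cdot-z)/s)$ and $w'_\theta=w'((\cdot-z)/s)$. There are points $x_1,\dots,x_N\in G\cap U$ on $\gamma_\theta$ whose images under $\mathbf m$ form a basis of $V$.

The function $f=w_\theta-cw'_\theta$ takes both signs in every neighborhood of each $x_i$. Choose $x_i^\pm\in G\cap U$ near $x_i$ with $\pm f(x_i^\pm)>0$. If these points are close enough, the vectors $\mathbf m(x_i^+)$ form a basis of $V$, and

$$\sum_i\mathbf m(x_i^-)=\sum_ib_i\,\mathbf m(x_i^+)$$

with every $b_i$ close to 1, hence positive. Define the source by

$$P_S\ \propto\ \frac1{|f|}\sum_i\big(b_i\delta_{x_i^+}+\delta_{x_i^-}\big).$$

Then $\mathbb E_{P_S}[f\mathbf m]=0$. The first coordinate says that $\mathbb E_{P_S}w_\theta=c\,\mathbb E_{P_S}w'_\theta$. So the normalized weights $g,g'\in\mathcal G$ satisfy $g-g'=f/\mathbb E_{P_S}w_\theta$. They define different targets, and the remaining coordinates say that these targets have the same moments.

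If the list is continuous on a nonempty open set, work inside that set and take $G$ to be all of it. Replace each $\delta_{x_i^\pm}$ by a smooth probability density concentrated nearby in $U\cap\{\pm f>0\}$. The averages of $\mathbf m$ under these densities lie in $V$ and are close to $\mathbf m(x_i)$, so the same construction applies. ∎

### Proof of Theorem 3

Put $\phi=\log F$. Theorem 1 gives (iii) ⇒ (i).

**(ii) ⇒ (iii).** Write $A\asymp A'$ if $A=\rho A'$ for a function $\rho$ bounded between positive constants that depend only on the model. It suffices to find, for all $g,g'\in\mathcal G$, some $h\in\mathcal V$ with $h\asymp g-g'$. Let $u=u_\alpha(x)$ and $v=u_{\alpha'}(x)$ be the indices of $g$ and $g'$. By the mean value theorem,

$$g-g'\asymp\log g-\log g'=\phi(u)-\phi(v)-c,$$

where the constant $c$ is uniformly bounded. Replacing $r$ by $1/r$, or $q$ by $\bar q$, we may assume $\kappa>0$. Write $r=q_1/q_2$ with $q_2>0$ on $I$.

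If $\phi=r$, take $h=q_1(u)q_2(v)-q_1(v)q_2(u)-c\,q_2(u)q_2(v)$. If $\phi=\kappa\log r$, take $h=q_1(u)q_2(v)-e^{c/\kappa}q_1(v)q_2(u)$. In both cases $h$ is a polynomial in $x$ of bounded degree, so a list of monomials is adapted.

If $\phi=\kappa\arg q$, put $\psi=(\phi(u)-\phi(v)-c)/\kappa$. These functions of $x$ are uniformly bounded and uniformly Lipschitz. Fix a finite partition of $\mathcal X$ into cubes on which all of them oscillate by at most $1/2$. On a cube where $|\psi|\le1$ somewhere,

$$\psi\asymp\sin\psi\asymp\operatorname{Im}\big(e^{-ic/\kappa}q(u)\overline{q(v)}\big),$$

which is a polynomial in $x$ of bounded degree. On any other cube, $\psi\asymp1$ or $\psi\asymp-1$. So monomials multiplied by cube indicators form an adapted list.

**(i) ⇒ (ii).** We show that if (ii) fails, then $\phi(u)-\phi(v)$ has a transcendental regular level arc in $I^2$, and that such an arc gives every list a confounded source. Lemma 1 then excludes (i).

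*A transcendental arc gives confounded sources.* Choose $\alpha,\alpha'$ in the interior of $\Omega$ with linearly independent slopes. Complete $u=u_\alpha(x)$ and $v=u_{\alpha'}(x)$ to affine coordinates $(u,v,x')$, and work in a small coordinate box inside $\mathcal X$.

Take $w=F(u)$, $w'=F(v)$ and $\mathcal D=I^2$. Small homotheties of the $(u,v)$-plane keep both parameters in $\Omega$, so Theorem 2 applies. Use it for the planar list $\int m_l(u,v,x')\,\nu(dx')$, where $\nu$ is a point mass. If $P$ is the resulting planar source, then $P\otimes\nu$ is confounded for the original list. When the list is continuous on an open set, place the box there and take $\nu$ smooth to obtain a smooth density.

It remains to derive (ii) when there is no such arc. By Lemma 3, all regular level arcs then lie on curves of some degree at most $D$.

*The function $\phi'$ is algebraic.* On a small interval where $\phi'\ne0$, and for small $c\ne0$, define

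$$v_c(u)=\phi^{-1}(\phi(u)+c),\qquad y_c(u)=\frac{v_c(u)-u}{c}.$$

The graph of $y_c$ is a linear image of a regular level arc. So a polynomial of degree at most $D$, with coefficient vector of norm one, vanishes on it. As $c\to0$, we have $y_c\to1/\phi'$. A subsequential limit of these polynomials is nonzero and vanishes on the graph of $1/\phi'$. Thus $\phi'=F'/F$ is algebraic. Meromorphy has not been used so far.

*The three forms.* An algebraic function that is meromorphic on $\mathbb C$ is rational. Let $\kappa_1,\dots,\kappa_k$ be a $\mathbb Z$-basis of the additive group generated by the residues of $\phi'$. Partial fractions give

$$\phi'=r_0'+\sum_{i=1}^k\kappa_i\,\frac{r_i'}{r_i},$$

where the $r_i$ are complex rational functions and $r_1,\dots,r_k$ are nonconstant. If $k=0$, then $\phi$ is a real rational function, which is the first form.

Suppose $k\ge1$ and fix a small $c$. Since the graph of $v_c$ is algebraic, $u$ and $v=v_c(u)$ extend to nonconstant meromorphic functions on a compact connected Riemann surface. The identity $\phi'(u)\,du=\phi'(v)\,dv$ extends with them. Taking residues at any point gives

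$$\sum_i\kappa_i\operatorname{ord}\big(r_i(u)/r_i(v)\big)=0.$$

The $\kappa_i$ are independent over $\mathbb Z$, so all these orders vanish. Hence $r_1(u)/r_1(v)$ is constant.

With $\chi=r_1'/r_1$, this gives $\chi(u)\,du=\chi(v)\,dv$. So $\chi/\phi'$ takes the same value at $u$ and at $v_c(u)$. As $c$ is arbitrary, $\chi/\phi'$ is a nonzero constant. That is, $\phi'=\kappa r_1'/r_1$ for some complex $\kappa\ne0$.

The residues of $\phi'$ are then integer multiples of $\kappa$. They are stable under conjugation, because $\phi'$ is real on $I$. So $\bar\kappa/\kappa$ is a rational number of modulus one, and $\kappa$ is real or purely imaginary. Since $\phi'$ is analytic on $I$, the function $r_1$ has no zero or pole there, and $\phi=\operatorname{Re}(\kappa\log r_1)$ up to an additive constant.

- If $\kappa$ is real, this is $\frac\kappa2\log|r_1|^2$, and $|r_1|^2$ is a real rational function on $I$.
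- If $\kappa$ is imaginary and $r_1=q_1/q_2$, this is a real multiple of $\arg(q_1\bar q_2)$.

The additive constant is absorbed by rescaling the rational function or rotating the polynomial. This gives the second and third forms. ∎

### Proofs of the corollaries

*Corollary 1.* For each of the three links, $\pi$ is meromorphic on $\mathbb C$, and so is $F'/F=-\pi'/\pi$. This function is nonzero and decays faster than every power as $u\to+\infty$, so it is not rational. Each form in (ii) has a rational derivative. Hence (ii) fails, and so does (i).

If the sampling fraction $c$ is known, the model reduces to $\{cF(u_\alpha):\alpha\in\Omega\}$. Since $F'<0$ on $I_0$, the mean value theorem gives $g-g'\asymp u_{\alpha'}-u_\alpha$. The coordinate functions thus form a $(\Lambda,0)$-adapted list, and Theorem 1 applies. ∎

*Corollary 2.* By Bernstein's theorem, a function analytic near a compact interval is uniformly approximable on it, within $Ce^{-cD}$, by polynomials of degree $D$. Apply this to $F$ on $I_0$ and compose with $u_\alpha$. For large $D$, the monomials of degree at most $D$ then form a $(1,C'e^{-cD})$-adapted list, of length at most $(D+1)^p$. Choose $D=O(\log(2/\Delta))$ so that $16C_0C'e^{-cD}\le\Delta$, and apply Theorem 1. ∎
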